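# A short proof of consistency for the USVT-A graphon estimator

Claude

*Autonomous unpublished manuscript*

**Abstract**

The USVT-A estimator of Yang, Han, and Airoldi (2014) denoises an adjacency matrix by Universal Singular Value Thresholding (USVT) and then orders the nodes by degree. Their main theorem states that it converges in mean square to the canonical graphon of a degree-identifiable model, provided that this graphon is continuous. We give a short proof from first principles. Earlier analyses of the thresholding step rest on a sharp bound for the spectral norm of the noise. We show that no such bound is needed: Bernoulli's inequality reduces the problem to moments of fixed order, which are controlled by counting walks on trees. The sorting step needs only the variance of a binomial variable. The same argument removes the continuity assumption and allows the threshold $1.01\sqrt N$ to be lowered to $\sqrt N$.

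## 1 INTRODUCTION

Estimating a graphon from one network involves two tasks: recovering the edge probabilities, and placing the nodes in the unit interval. Yang, Han, and Airoldi (2014) handle the first by USVT (Chatterjee, 2015) and the second by sorting degrees. Their consistency theorem combines Chatterjee's theorem with a theorem on degree sorting, and they refer to a technical report for the remaining proofs.

Most of the difficulty lies in the first task. The spectrum of the noise can extend to about $\sqrt N$, within one percent of the threshold, so bounds with unspecified constants do not suffice. The established approach shows that, with high probability, *every* eigenvalue of the noise lies below the threshold. This requires a sharp theorem on the norm of a random matrix. The mean square error, however, is an *average* over the spectrum, and we work with averages throughout.

**Contributions.** First, we prove the consistency of USVT without a spectral norm bound, an exponential concentration inequality, or a perturbation theorem for singular values. The new step is the one-line inequality (6). Second, we treat degree sorting by looking at one pair of nodes at a time. Together these give a self-contained proof of the theorem of Yang et al., under weaker hypotheses.

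**Outline.** Section 2 describes the model and Section 3 the estimator. Section 4 states the results and contains all the proofs. Section 5 compares the argument with earlier work and credits the ideas it borrows.

## 2 DEGREE-IDENTIFIABLE GRAPH MODELS

### 2.1 Basic setup

A graphon is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Draw latent variables $U_1,\dots,U_N$ independently and uniformly from $[0,1]$, and define the probability matrix by

$$P_{ij}\triangleq W(U_i,U_j)\quad (i\ne j),\qquad P_{ii}\triangleq 0 .$$

In the exchangeable graph model (ExGM) generated by $W$, the adjacency matrix $A$ is symmetric with zero diagonal. Given the latent variables, its entries $A_{ij}$, $i<j$, are independent Bernoulli variables with means $P_{ij}$. We call $Z\triangleq A-P$ the noise.

### 2.2 The canonical graphon

Write $g(u)\triangleq\int_0^1W(u,v)\,dv$.

**Definition 1 (Degree identifiability).** *The ExGM is degree-identifiable if $g(U_1)$ has an absolutely continuous law. Its canonical graphon is the generating graphon for which $g$ is nondecreasing.*

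We use only two consequences of this definition:

$$g\text{ is nondecreasing},\qquad \mathbb P\big(g(U_1)=g(U_2)\big)=0. \tag{1}$$

## 3 THE USVT-A ESTIMATOR

Fix a constant $c\ge 1$. Yang et al. take $c=1.01$.

**Step 1: Probability matrix estimation.** Let $\lambda_1,\dots,\lambda_N$ be the eigenvalues of $A/\sqrt N$, with orthonormal eigenvectors $v_1,\dots,v_N$. Set

$$\hat M\triangleq\sqrt N\sum_{i:\,|\lambda_i|\ge c}\lambda_iv_iv_i^T,\qquad \hat P_{ij}\triangleq(\hat M_{ij}\wedge1)\vee0 .$$

The singular values of $A$ are the numbers $\sqrt N|\lambda_i|$. Thus $\hat M$ is the singular value decomposition of $A$ with the terms below $c\sqrt N$ deleted.

**Step 2: Latent variables estimation.** Let $D_i\triangleq\frac1N\sum_jA_{ij}$. Give the nodes distinct ranks $R_i\in\{1,\dots,N\}$ such that $D_i<D_j$ implies $R_i<R_j$, and put $\tilde U_i\triangleq R_i/N$. Yang et al. break ties uniformly at random, but any rule will do here.

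The USVT-A estimator is the step function

$$\hat W(u,v)\triangleq\hat P_{ij}\quad\text{for }(u,v)\in\left(\tilde U_i-\tfrac1N,\tilde U_i\right]\times\left(\tilde U_j-\tfrac1N,\tilde U_j\right].$$

## 4 CONSISTENCY

Limits are taken as $N\to\infty$ unless stated otherwise.

**Theorem 1 (USVT-A Consistency).** *Let $W$ be the canonical graphon of a degree-identifiable ExGM, and let $c\ge1$. Then*

$$\mathbb E\int_0^1\!\!\int_0^1\big(\hat W(u,v)-W(u,v)\big)^2\,du\,dv\to0 .$$

Theorem 1 of Yang et al. is the case in which $W$ is continuous and $c=1.01$. As in their paper, there is one supporting result for each step of the estimator. Both are proved below.

**Theorem 2 (USVT Consistency).** *For every graphon and every $c\ge1$,*

$$\mathbb E\,\frac1{N^2}\sum_{i,j}(\hat P_{ij}-P_{ij})^2\to0 .$$

**Theorem 3 (Degree Sorting Consistency).** *Under (1), $\max_i\mathbb E|\tilde U_i-U_i|\to0$.*

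### 4.1 Averages over the spectrum

For a bounded random symmetric $N\times N$ matrix $X$ with eigenvalues $\mu_1,\dots,\mu_N$, and for $q\geq1$, define the normalized Schatten norm

$$\|X\|_q\triangleq\Big(\mathbb E\,\frac1N\sum_i\big|\mu_i/\sqrt N\big|^q\Big)^{1/q}.$$

The expectation is part of the norm. In particular, $\|X\|_2^2=\mathbb E\,N^{-2}\sum_{i,j}X_{ij}^2$. The Hölder and Cauchy–Schwarz inequalities give

$$\|X\|_2^3\le\|X\|_1\|X\|_4^2,\qquad\qquad \|X\|_1\le\sqrt{r/N}\,\|X\|_2\ \text{ if }\operatorname{rank}X\le r. \tag{2}$$

For any orthonormal basis $e_1,\dots,e_N$, even one that depends on $X$,

$$\sum_i|e_i^TXe_i|^q\le\sum_j|\mu_j|^q. \tag{3}$$

Indeed, if $w_j$ are orthonormal eigenvectors of $X$, then $e_i^TXe_i=\sum_j(e_i^Tw_j)^2\mu_j$. The weights sum to one over either index, so Jensen's inequality gives (3). The triangle inequality for $\|\cdot\|_q$ follows from (3) and Minkowski's inequality, applied in an eigenbasis of the sum.

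We need one classical estimate for the noise and one for the signal.

**Lemma 1 (Wigner's count).** *For each fixed integer $k\ge1$,*

$$\|Z\|_{2k}^{2k}\le 4^{-k}\binom{2k}{k}+\frac{k^{2k}}N .$$

*Proof.* The left side equals $N^{-k-1}\,\mathbb E\operatorname{tr}Z^{2k}$. The trace is the sum of $Z_{i_1i_2}Z_{i_2i_3}\cdots Z_{i_{2k}i_1}$ over closed walks of length $2k$ in the complete graph. Condition on the latent variables. The $Z_{ij}$, $i<j$, are then independent and centered, with $|Z_{ij}|\le1$ and variance at most $1/4$. A walk therefore has zero expected contribution unless it uses each of its edges at least twice. In that case it has at most $k$ edges, and hence at most $k+1$ nodes.

There are at most $k^{2k}N^k$ walks with $k$ or fewer nodes, and each contributes at most $1$.

A contributing walk with $k+1$ nodes runs on a tree with $k$ edges and crosses each edge exactly twice, so it contributes at most $4^{-k}$. Root the tree at $i_1$. Each step either discovers a new node or returns to the parent of the current node. The walk is thus determined by the times of its $k$ discoveries and the list of its nodes in order of first appearance. There are at most $\binom{2k}kN^{k+1}$ such walks. ∎

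**Lemma 2 (The signal has small nuclear norm).** $\|P\|_1\to0$.

*Proof.* Fix $\varepsilon>0$. Choose a polynomial $V$ with $\iint(V-W)^2<\varepsilon^2$. By symmetrizing, we may take $V$ symmetric. Put $Q_{ij}\triangleq V(U_i,U_j)$ for all $i,j$, including $i=j$. For large $N$,

$$\|P-Q\|_2^2\le\iint(V-W)^2+\frac{\max V^2}{N}\le\varepsilon^2, \tag{4}$$

where the maximum is over $[0,1]^2$. The rank of $Q$ is at most the number $r$ of monomials in $V$. By (2),

$$\|P\|_1\le\|P-Q\|_1+\|Q\|_1\le\varepsilon+\sqrt{r/N}\,\max|V| .$$

Let $N\to\infty$ and then $\varepsilon\to0$. ∎

### 4.2 Proof of Theorem 2

Split each eigenvalue into a signal part and a noise part:

$$\lambda_i=p_i+z_i,\qquad p_i\triangleq v_i^TPv_i/\sqrt N,\qquad z_i\triangleq v_i^TZv_i/\sqrt N . \tag{5}$$

Fix an integer $k\ge1$. If $\lambda_i$ is retained, then $|\lambda_i|\ge1$, and Bernoulli's inequality gives

$$z_i^{2k}\ \ge\ 1+2k(|z_i|-1)\ \ge\ 1+2k(|\lambda_i|-1)-2k|p_i|\ \ge\ |\lambda_i|-2k|p_i| . \tag{6}$$

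Sum over the retained indices and apply (3) to $P$ and to $Z$. This yields

$$\|\hat M\|_1\le 2k\|P\|_1+\|Z\|_{2k}^{2k}.$$

By the two lemmas, $\limsup_N\|\hat M\|_1\le4^{-k}\binom{2k}k$. This holds for every $k$, and the right side tends to zero as $k\to\infty$. Hence

$$\|\hat M-P\|_1\le\|\hat M\|_1+\|P\|_1\to0 .$$

By construction, the eigenvalues of $\hat M-A$ have modulus at most $c\sqrt N$. Lemma 1 with $k=2$ then gives

$$\|\hat M-P\|_4\le\|\hat M-A\|_4+\|Z\|_4\le c+\|Z\|_4=O(1).$$

The first inequality in (2) now shows that $\|\hat M-P\|_2\to0$. Since $P_{ij}\in[0,1]$, clipping cannot increase the error in any entry, so $\|\hat P-P\|_2\to0$. ∎

### 4.3 Proof of Theorem 3

If $B$ is binomial with parameters $N-1$ and $\theta$, then

$$\mathbb E(B/N-\theta)^2=\frac{(N-1)\theta(1-\theta)+\theta^2}{N^2}\le\frac1N .$$

Given $U_i$, the degree $ND_i$ is such a variable with $\theta=g(U_i)$. So is $S_i\triangleq\#\{j:U_j<U_i\}$, with $\theta=U_i$. Writing $\delta_i\triangleq|D_i-g(U_i)|$, we obtain

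$$\mathbb E\,\delta_i\le N^{-1/2},\qquad \mathbb E|S_i/N-U_i|\le N^{-1/2}.$$

Call a pair of nodes *inverted* if their ranks and their latent variables are in opposite orders, say $U_i<U_j$ and $R_i>R_j$. Then $g(U_i)\le g(U_j)$ and $D_i\ge D_j$, which forces $|g(U_i)-g(U_j)|\le\delta_i+\delta_j$. By Markov's inequality, any given pair is inverted with probability at most

$$\pi_N\triangleq\mathbb P\big(|g(U_1)-g(U_2)|\le N^{-1/4}\big)+2N^{-1/4},$$

and $\pi_N\to0$ by (1). The counts $R_i-1=\#\{j:R_j<R_i\}$ and $S_i$ differ by at most the number of inverted pairs containing $i$. Therefore

$$\mathbb E|\tilde U_i-U_i|\le N^{-1}+\pi_N+N^{-1/2}\to0 .\qquad ∎$$

### 4.4 Proof of Theorem 1

Let $(x,y)$ be uniform on $(0,1]^2$ and independent of everything else. The quantity to be bounded is $\mathbb E(\hat W(x,y)-W(x,y))^2$. Let $I$ and $J$ be the nodes of ranks $\lceil Nx\rceil$ and $\lceil Ny\rceil$, so that $\hat W(x,y)=\hat P_{IJ}$. Given the latent variables, the graph and the ranks, $I$ and $J$ are independent and uniform on $\{1,\dots,N\}$. Since $|\tilde U_I-x|\le1/N$, Theorem 3 gives $\mathbb E|U_I-x|\to0$. Likewise, $\mathbb E|U_J-y|\to0$.

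Take $\varepsilon$, $V$ and $Q$ as in the proof of Lemma 2, and write

$$\hat W(x,y)-W(x,y)=(\hat P-P)_{IJ}+(P-Q)_{IJ}+\big[V(U_I,U_J)-V(x,y)\big]+(V-W)(x,y).$$

Consider the root mean square of each term. For the first it is $\|\hat P-P\|_2$, which tends to zero by Theorem 2. For the second it is $\|P-Q\|_2$, which is eventually at most $\varepsilon$ by (4). For the third it tends to zero, because $V$ is bounded and Lipschitz on $[0,1]^2$. For the fourth it is less than $\varepsilon$. Thus

$$\limsup_N\ \mathbb E\big(\hat W(x,y)-W(x,y)\big)^2\le4\varepsilon^2,$$

and $\varepsilon$ is arbitrary. ∎

## 5 DISCUSSION

We now set the argument beside the earlier routes to Theorem 1.

The estimator, the theorem for continuous $W$, and its division into a matrix part and a sorting part are due to Yang et al. (2014). They quote the matrix part from Chatterjee. We have not seen the technical report containing their other proofs, and we claim no priority for the sorting argument.

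Chatterjee (2015, Theorem 2.10) proves that USVT is consistent for every measurable graphon. His proof uses a perturbation theorem for singular values, a deterministic error bound in terms of the nuclear norm, Talagrand's inequality, and a sharp spectral norm estimate. We keep two of his ideas: a small nuclear norm is what makes thresholding work, and it can be obtained by approximating the graphon with a kernel of finite rank. Lemma 2 is a version of his argument. In his Section 1.5 he notes that his proof needs a positive margin between the noise level and the threshold. The case $c=1$ of Theorem 2 shows that consistency needs no margin in the present setting, although it does not extend his quantitative bound.

Xu (2018) gives the most direct earlier analysis of USVT for graphons that we know. It combines a deterministic error bound, for which he cites Shah et al. (2016), with piecewise polynomial approximation and a quoted spectral norm bound. It too requires the threshold to exceed the spectral norm of $Z$. At $1.01\sqrt N$, this calls for a result of the type proved by Füredi and Komlós (1981), Vu (2007), or Bandeira and van Handel (2016). Those results use moments whose order grows with $N$, and there the walks that do not run on trees need real work. In Lemma 1 the order is fixed, and one sentence disposes of them.

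Degree sorting is analyzed under Lipschitz conditions by Chan and Airoldi (2014), and by Sogan and Rebafka (2026) for collections of networks. Borgs, Chayes, Cohn, and Ganguly (2015, Theorem 5.1) show that sorting followed by block averaging is consistent whenever the degree distribution has no atoms. It was therefore already known that sorting does not require continuity. These three papers study histogram estimators rather than USVT-A.

The remaining ingredients are classical. Lemma 1 is the counting argument of Wigner (1955). Inequality (3) is a form of Schur's majorization theorem (see Bhatia, 1997). The comparison of rank displacements with inversions appears in Diaconis and Graham (1977).

### 5.1 Concluding remarks

The simplification comes from Section 4.2. Inequality (6) bounds the nuclear norm of the thresholded matrix using a fixed moment of the noise, and Hölder's inequality converts that bound into mean square convergence. We are not aware of an earlier use of this argument. It never asks whether some noise eigenvalues cross the threshold, which is why the sharp norm theorem drops out. Like the theorem of Yang et al., our result is qualitative. For rates of convergence and for sparse graphs, the methods of Chatterjee and Xu give more.

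## References

A. S. Bandeira and R. van Handel. Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Annals of Probability*, 44:2479–2506, 2016.

R. Bhatia. *Matrix Analysis*. Springer, 1997.

C. Borgs, J. T. Chayes, H. Cohn, and S. Ganguly. Consistent nonparametric estimation for heavy-tailed sparse graphs. ArXiv:1508.06675, 2015.

S. H. Chan and E. M. Airoldi. A consistent histogram estimator for exchangeable graph models. *Journal of Machine Learning Research, W&CP*, 32:208–216, 2014.

S. Chatterjee. Matrix estimation by universal singular value thresholding. *Annals of Statistics*, 43:177–214, 2015.

P. Diaconis and R. L. Graham. Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society, Series B*, 39:262–268, 1977.

Z. Füredi and J. Komlós. The eigenvalues of random symmetric matrices. *Combinatorica*, 1:233–241, 1981.

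N. B. Shah, S. Balakrishnan, A. Guntuboyina, and M. J. Wainwright. Stochastically transitive models for pairwise comparisons: Statistical and computational issues. In *International Conference on Machine Learning*, 2016.

R. B. Sogan and T. Rebafka. Low-complexity and consistent graphon estimation from multiple networks. In *International Conference on Artificial Intelligence and Statistics*, 2026. ArXiv:2603.15578.

V. H. Vu. Spectral norm of random matrices. *Combinatorica*, 27:721–736, 2007.

E. P. Wigner. Characteristic vectors of bordered matrices with infinite dimensions. *Annals of Mathematics*, 62:548–564, 1955.

J. Xu. Rates of convergence of spectral methods for graphon estimation. In *International Conference on Machine Learning*, 2018. ArXiv:1709.03183.

J. J. Yang, Q. Han, and E. M. Airoldi. Nonparametric estimation and testing of exchangeable graph models. *Journal of Machine Learning Research, W&CP*, 33:1060–1067, 2014.
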